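\documentclass[10pt, a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{The number of stable equilibria in an asymmetric ring of Kopel firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how many equilibria can be stable when Kopel's duopoly is extended to a ring of $n$ asymmetric firms, and which equilibria they are. The ring has up to $2^n$ equilibria. Under homogeneous adaptive expectations and for $n\neq 3$, we prove that every stable equilibrium gives some firm its largest equilibrium output, and that the maximum number of stable equilibria is exactly $n$. For $n=3$ the maximum is four. With unrestricted adjustment coefficients, the maximum is $2^{n-1}$. Furthermore, suppose that the coefficients differ by at most a fixed factor $\rho$. In all sufficiently large rings, the largest-output property persists if $\rho<35+6\sqrt{34}\approx 69.99$, and it can fail if $\rho$ exceeds this number.

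\vspace{10pt}
\noindent\emph{Keywords: oligopoly; Kopel's model; equilibrium selection; local stability; logistic map}
\end{abstract}

\section{Introduction}

A market with non-monotonic reaction functions may have many Nash equilibria, and stability under an adjustment process is a common way to select among them. A standard example is the duopoly of Kopel \cite{Kopel}, in which each firm reacts to its rival through a logistic function. We place $n\geq 2$ such firms on a ring and let each react to its predecessor. This gives the map
\begin{equation}\label{eq:ring}
x_k(t+1)=(1-a_k)x_k(t)+a_ku_k\,x_{k-1}(t)\bigl(1-x_{k-1}(t)\bigr),\qquad k=1,\dots,n,
\end{equation}
where indices are read modulo $n$, $0<a_k\leq 1$, and $u_k>0$. Here $x_k$ is the output of firm $k$, $a_k$ is its adjustment coefficient, and $u_k$ is the strength of the externality it receives. For $n=2$, map \eqref{eq:ring} is Kopel's model.

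Coexisting stable equilibria have been a main theme in the study of this model. For example, Agiza \cite{Agiza} determined the stable equilibria of the symmetric duopoly, and Bischi and Kopel \cite{BK} studied their basins. Agiza et al.\ \cite{ABK} examined multistability in a triopoly where each firm reacts to both rivals. Li and Chen \cite{LC} and Li et al.\ \cite{LCNH} treated the asymmetric duopoly by symbolic computation. They gave conditions for one or two stable positive equilibria under best responses ($a_1=a_2=1$) and under homogeneous adaptive expectations ($a_1=a_2$).

For general $n$, the closest result known to us concerns periodically forced logistic maps. AlSharawi and Angelos \cite{AA}, extending a theorem of Singer \cite{Singer}, showed that the $n$-periodic logistic equation has at most $n$ stable cycles. For map \eqref{eq:ring}, this covers best responses. It does not cover adaptive expectations, which can stabilize equilibria that repel under best responses. The linear theory of this stabilization is the secant condition for cyclic feedback \cite{TO,Thron}. Guilberteau \cite{G} used the same linear theory to study the stable equilibria of continuous-time rings with monotone reaction functions of negative Schwarzian derivative. Those rings have at most three equilibria.

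Our question comes from the counts in \cite{LC}, which never exceed two. In a duopoly, two is the number of firms, and it is also half of the algebraic bound $2^n$ on the number of equilibria. Which of these is the reason for the count? This question does not seem to have been raised. We show that the answer depends on the expectations. The exact maximum numbers of coexisting stable equilibria are as follows, where the first row is the known case.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $n=2$ & $n=3$ & $n\geq 4$\\
\hline
best responses (all $a_k=1$) & $2$ & $3$ & $n$\\
homogeneous adaptive expectations (all $a_k$ equal) & $2$ & $4$ & $n$\\
unrestricted adjustment coefficients & $2$ & $4$ & $2^{n-1}$\\
\hline
\end{tabular}
\end{center}
The second row is our main result. It follows from a selection principle: if the $a_k$ are equal and $n\neq3$, then every stable equilibrium gives some firm its largest equilibrium output. We also find how much heterogeneity this principle tolerates as $n\to\infty$. The critical value of $\max a_k/\min a_k$ is $35+6\sqrt{34}$. Both results rest on a lower bound for the multipliers of the equilibria that maximize no firm's output, and we determine the best such bound asymptotically.

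Section 2 studies the equilibria and their multipliers, which do not depend on the $a_k$. Section 3 derives the results on stability. Section 4 concludes.

\section{Equilibrium Analysis}

An \emph{equilibrium} of map \eqref{eq:ring} is a point $p\in\mathbb{R}^n$ with $p_k=f_k(p_{k-1})$ for all $k$, where $f_k(x)=u_kx(1-x)$. We extend $p_k$ and $u_k$ periodically to $k\in\mathbb{Z}$. The equilibria correspond to the real fixed points $p_0$ of $h=f_n\circ\dots\circ f_1$, so there are at most $2^n$ of them. The \emph{multiplier} of $p$ is
$$m(p)=h'(p_0)=\prod_{k=1}^n u_k(1-2p_{k-1}).$$
Between two zeros of $h(x)-x$ with negative derivative lies a zero with nonnegative derivative. Hence at most $2^{n-1}$ equilibria satisfy $m(p)<1$. If one coordinate of $p$ is nonpositive, then all are, and $m(p)>0$. Hence every equilibrium with $m(p)\leq0$ is positive.

Each coordinate of an equilibrium determines the others, so distinct equilibria differ in every coordinate. We say that firm $k$ \emph{prefers} $p$ if $p_k>q_k$ for every other equilibrium $q$, and that $p$ is \emph{preferred} if some firm prefers it. There are at most $n$ preferred equilibria. To explain the name, note that the reaction $f_k(x_{k-1})$ maximizes the payoff $2x_kf_k(x_{k-1})-x_k^2$, whose equilibrium value is $p_k^2$. Thus output and payoff rank the nonnegative equilibria in the same way.

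Any two equilibria satisfy
\begin{equation}\label{eq:diff}
q_{k+1}-p_{k+1}=u_{k+1}(q_k-p_k)(1-p_k-q_k).
\end{equation}
Therefore $p$ is non-preferred if and only if
\begin{equation}\label{eq:between}
\text{for every $k$, some equilibrium $q$ has $q_k$ strictly between $p_k$ and $1-p_k$.}
\end{equation}

Fix a non-preferred equilibrium $p$ and write $m=m(p)$. By \eqref{eq:between}, no $p_k$ equals $1/2$. Define nonzero numbers $D_k$, $k\in\mathbb{Z}$, by $D_0=1$ and $D_{k+1}=u_{k+1}(1-2p_k)D_k$. For each equilibrium $q\neq p$, put
$$Z_k(q)=\frac{D_k}{q_k-p_k},\qquad \delta_k=\frac{D_k}{1-2p_k},\qquad F_k(Z)=\frac{Z^2}{Z-\delta_k}.$$
Then \eqref{eq:diff} and periodicity give $Z_k(q)\neq\delta_k$ and
\begin{equation}\label{eq:Z}
Z_{k+1}(q)=F_k(Z_k(q)),\qquad Z_{k+n}(q)=mZ_k(q),\qquad \delta_{k+n}=m\delta_k.
\end{equation}
Let $[-L_k,R_k]$ be the smallest interval containing $0$ and all the numbers $Z_k(q)$. Condition \eqref{eq:between} says that $Z_k(q)/\delta_k>1$ for some $q$. Together with \eqref{eq:Z}, this yields
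\begin{equation}\label{eq:RL}
-L_k<\delta_k<R_k,\qquad R_{k+1}\geq\frac{R_k^2}{R_k-\delta_k},\qquad L_{k+1}\geq\frac{L_k^2}{L_k+\delta_k}.
\end{equation}

Our starting point is a form of the argument in \cite{Singer,AA}. Its proof is the expansion of cross-ratios by maps with negative Schwarzian derivative \cite{MS}, written in these coordinates.

\begin{proposition}\label{prop:singer}
Every non-preferred equilibrium satisfies $|m(p)|>1$.
\end{proposition}

\begin{proof}
By \eqref{eq:RL},
$$R_{k+1}+L_{k+1}\geq R_k+L_k+\frac{\delta_k^2}{R_k-\delta_k}+\frac{\delta_k^2}{L_k+\delta_k}>R_k+L_k.$$
By \eqref{eq:Z}, $R_n+L_n=|m|(R_0+L_0)$.
\end{proof}

Adaptive expectations stabilize some multipliers below $-1$, so we need a quantitative improvement. Define
$$\kappa_n=\inf\bigl\{|m(p)| : u_1,\dots,u_n>0,\ p\text{ is a non-preferred equilibrium},\ m(p)<0\bigr\},$$
with $\inf\emptyset=\infty$. If $m<0$, every $Z_k(q)$ changes sign during one turn around the ring. The next lemma extracts from this fact three special steps per turn, which occur on alternating sides of $0$. The truncation in its proof is in the spirit of the cutting times of one-dimensional dynamics \cite{MS}.

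\begin{lemma}\label{lem:three}
Let $p$ be non-preferred with $m=-s<0$. There exist integers $k_1<k_2<k_3<k_1+n$ and positive numbers $r_k,l_k$ with $r_{k+n}=sl_k$ and $l_{k+n}=sr_k$, such that the following hold for $k_1\leq k<k_1+n$.
\begin{enumerate}
\item If $k\in\{k_1,k_3\}$, then $r_k<\delta_k$ and $r_{k+1}\geq4\delta_k$. Otherwise, $r_{k+1}=r_k^2/(r_k-\delta_k)$.
\item If $k=k_2$, then $l_k<-\delta_k$ and $l_{k+1}\geq-4\delta_k$. Otherwise, $l_{k+1}=l_k^2/(l_k+\delta_k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $F_k$ increases to infinity on $[\max\{0,2\delta_k\},\infty)$. If $\delta_k>0$, its minimum on $(\delta_k,\infty)$ is $F_k(2\delta_k)=4\delta_k$. Hence
$$T_k(y)=F_k(\max\{y,2\delta_k\})$$
is a continuous nondecreasing self-map of $[0,\infty)$, and $T_k(y)\leq F_k(y)$ whenever $y\geq0$ and $y>\delta_k$. In particular, $T_k(R_k)\leq R_{k+1}$ by \eqref{eq:RL}.

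Since $R_{2n}=s^2R_0$, the map $s^{-2}\,T_{2n-1}\circ\dots\circ T_0$ sends $[0,R_0]$ into itself and has a fixed point $y_0$ there. Since $T_{k+2n}(s^2y)=s^2T_k(y)$, this point extends to a sequence with
$$y_{k+1}=T_k(y_k),\qquad y_{k+2n}=s^2y_k,\qquad 0\leq y_k\leq R_k\qquad(k\in\mathbb{Z}).$$
We have $y_{k+1}>0$ if $y_k>0$ or $\delta_k>0$. Some $\delta_k$ is positive because $\delta_{k+n}=-s\delta_k$. Thus all $y_k$ are positive.

Let $S=\{k:y_k<\delta_k\}$. Then $S+2n=S$. The sets $S$ and $S+n$ are disjoint, since $\delta_k$ is positive on the first and negative on the second. We claim that any $n$ consecutive integers $i,\dots,i+n-1$ include an element of $S$. Choose $q$ with $Z_i(q)=R_i\geq y_i>0$. As $Z_{i+n}(q)<0$, there is a first $j\in\{i,\dots,i+n-1\}$ with $Z_{j+1}(q)<0$. For $i\leq k<j$ we have $Z_k(q)>\max\{0,\delta_k\}$, so $Z_k(q)\geq y_k$ implies $Z_{k+1}(q)\geq T_k(y_k)=y_{k+1}$. Therefore $y_j\leq Z_j(q)<\delta_j$, which proves the claim.

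Take any $k_2\in S+n$, and let $k_1<k_2<k_3$ be its nearest neighbors in $S$. The claim gives $k_3\leq k_1+n$. Equality is impossible because $S\cap(S+n)=\emptyset$.

Put $C=\{k_1,k_3,k_2+n\}+2n\mathbb{Z}$, which is a subset of $S$. For $k\in C$, let $r_k=y_k$. Define the other $r_k$ by descending from the next element of $C$, as follows. The function $F_k$ maps $[\max\{y_k,2\delta_k\},\infty)$ bijectively onto $[y_{k+1},\infty)$. Given $r_{k+1}\geq y_{k+1}$, let $r_k$ be its preimage in this ray. Then $r_k\geq y_k$ and $r_{k+2n}=s^2r_k$ for all $k$. For $k\notin C$ we have $r_{k+1}=F_k(r_k)$. For $k\in C$ we have $r_k<\delta_k$ and $r_{k+1}\geq y_{k+1}=4\delta_k$.

Finally, let $l_k=r_{k+n}/s$. In the range $k_1\leq k<k_1+n$, we have $k\in C$ exactly for $k=k_1,k_3$, and $k+n\in C$ exactly for $k=k_2$. Since $\delta_{k+n}=-s\delta_k$, both assertions follow.
\end{proof}

We next estimate the growth of $r_k+l_k$ in each kind of step.

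\begin{lemma}\label{lem:step}
Let $r,l,r',l'>0$ and $l'=l^2/(l+\delta)$. Denote
$$g=\frac{r'+l'}{r+l},\qquad \xi=\frac{r}{r+l},\qquad \xi'=\frac{r'}{r'+l'}.$$
\begin{enumerate}
\item If $r'=r^2/(r-\delta)$, then $g=1+\dfrac{(\xi'-\xi)^2}{\xi'(1-\xi')}$ and $\log g\geq2(\xi'-\xi)^2$.
\item If $r<\delta$ and $r'\geq4\delta$, then $\xi+\xi'\leq\frac52(g-1)$ and $\xi+\xi'\leq\frac14+\frac32\log g$.
\end{enumerate}
In both cases, $g\geq1$.
\end{lemma}

\begin{proof}
By scaling, we may assume $r+l=1$. In the first case, $r^2/r'+l^2/l'=1$. Hence $g=\xi^2/\xi'+(1-\xi)^2/(1-\xi')$, which is the stated identity. The concavity of the logarithm and Pinsker's inequality give
$$\log g\geq \xi\log\frac{\xi}{\xi'}+(1-\xi)\log\frac{1-\xi}{1-\xi'}\geq2(\xi'-\xi)^2.$$

In the second case, put $d=r'/4$, so that $d\geq\delta>r$. If $d\geq1$, then $g>4$ and both upper bounds exceed $2$. Suppose $d<1$. Since $l>1-d$, we have $l'\geq l^2/(l+d)\geq(1-d)^2$. Thus $g=4d+l'\geq(1+d)^2$, and
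$$\xi+\xi'\leq d+\frac{4d}{(1+d)^2}\leq5d\leq\frac52(g-1).$$
Moreover, $\frac32\log g\geq3\log(1+d)\geq 6d/(2+d)$, while
$$\frac14+\frac{6d}{2+d}-d-\frac{4d}{(1+d)^2}=\frac{(2-11d+16d^2)+d^3(9-4d)}{4(2+d)(1+d)^2}.$$
The quadratic in the numerator has discriminant $-7$, so the right side is positive.
\end{proof}

\begin{theorem}\label{thm:gap}
We have $\kappa_2=\infty$. For $n\geq3$ and every $\theta\in[0,1]$,
\begin{equation}\label{eq:gap}
\log\kappa_n\geq\frac32\,\theta-\frac{n-3}{18}\,\theta^2.
\end{equation}
In particular, $\kappa_n>\sec^n(\pi/n)$ for all $n\geq4$.
\end{theorem}

\begin{proof}
Let $p$ be non-preferred with $m=-s<0$. The integers in Lemma \ref{lem:three} cannot exist if $n=2$, so $\kappa_2=\infty$. For $n\geq3$, put
$$\xi_k=\frac{r_k}{r_k+l_k},\qquad g_k=\frac{r_{k+1}+l_{k+1}}{r_k+l_k}.$$
Then $\xi_{k_1+n}=1-\xi_{k_1}$, and the product of the $g_k$ over $k_1\leq k<k_1+n$ equals $s$. Call the $n-3$ indices of this range other than $k_1,k_2,k_3$ \emph{ordinary}. Part 1 of Lemma \ref{lem:step} applies to them. Part 2 applies to $k_1$ and $k_3$, and also to $k_2$ after replacing $(r,l,\delta)$ with $(l,r,-\delta)$. It bounds the quantities
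$$e_1=\xi_{k_1}+\xi_{k_1+1},\qquad e_2=2-\xi_{k_2}-\xi_{k_2+1},\qquad e_3=\xi_{k_3}+\xi_{k_3+1}.$$
By cancellation,
\begin{equation}\label{eq:tel}
3=e_1+e_2+e_3+(\xi_{k_2}-\xi_{k_1+1})+(\xi_{k_2+1}-\xi_{k_3})+(\xi_{k_1+n}-\xi_{k_3+1}).
\end{equation}
The last three terms add up to at most the sum of $\Delta_k=|\xi_{k+1}-\xi_k|$ over the ordinary indices. For $0\leq\theta\leq1$, Lemma \ref{lem:step} gives
$$\theta e_j\leq\frac{\theta}{4}+\frac32\log g_{k_j},\qquad \theta\Delta_k\leq\frac{\theta^2}{12}+3\Delta_k^2\leq\frac{\theta^2}{12}+\frac32\log g_k\quad(k\text{ ordinary}).$$
Hence $3\theta\leq\frac34\theta+\frac{n-3}{12}\theta^2+\frac32\log s$, which proves \eqref{eq:gap}.

Let $n\geq4$. The choice $\theta=4/n$ yields $\log\kappa_n\geq\frac{46}{9n}+\frac{8}{3n^2}$. The Taylor coefficients of $\log\sec x$ are nonnegative, so $(\log\sec x-x^2/2)/x^4$ increases on $(0,\pi/2)$. Its value at $\pi/4$ is less than $0.101$. Therefore
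$$n\log\sec\frac{\pi}{n}\leq\frac{\pi^2}{2n}+\frac{0.101\,\pi^4}{n^3}<\frac5n+\frac{10}{n^3}\leq\frac5n+\frac{5}{2n^2}<\frac{46}{9n}+\frac{8}{3n^2},$$
and the last assertion follows.
\end{proof}

The bound \eqref{eq:gap} decays like $1/n$. This is the true order, and we now identify the constant.

\begin{theorem}\label{thm:asym}
$\displaystyle\lim_{n\to\infty}n\log\kappa_n=9\pi^2$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Consider a sequence of non-preferred equilibria with multipliers $-s<0$, along which $n\to\infty$ and $n\log s$ stays bounded. We keep the notation of the previous proof. Since all $g_k\geq1$, we have $\sum_k(g_k-1)\leq s-1=O(1/n)$. By Lemma \ref{lem:step}, $e_1,e_2,e_3=O(1/n)$, and for ordinary $k$,
$$\Delta_k=\sqrt{\xi_{k+1}(1-\xi_{k+1})(g_k-1)}=O(n^{-1/2}).$$
Fix $\varepsilon\in(0,1/2)$ and let
$$\Phi(\xi)=\int_{[0,\xi]\cap[\varepsilon,1-\varepsilon]}\frac{dz}{\sqrt{z(1-z)}}.$$
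The formula for $\Delta_k$ gives $|\Phi(\xi_{k+1})-\Phi(\xi_k)|\leq(1+o(1))\sqrt{g_k-1}$, uniformly over ordinary $k$. Once $e_1,e_2,e_3<\varepsilon$, each of the three runs of ordinary steps in \eqref{eq:tel} traverses $[\varepsilon,1-\varepsilon]$. By the Cauchy--Schwarz inequality,
$$3\Phi(1)\leq(1+o(1))\sqrt{n(s-1)}=(1+o(1))\sqrt{n\log s}.$$
As $\varepsilon\to0$, we have $\Phi(1)\to\pi$. Hence $\liminf n\log\kappa_n\geq9\pi^2$.

\emph{Upper bound.} We first build an $n$-periodic sequence of logistic maps whose parameters have both signs. For large $n$, divide the ring into three consecutive blocks whose lengths differ by at most one. In a block of length $N$, put
$$\phi=\frac{\pi}{2N+6},\qquad \gamma_j=\tan^2((j+1)\phi)\quad(1\leq j\leq N+1),$$
and, for $1\leq j\leq N$,
$$b_j=\frac{\gamma_{j+1}-\gamma_j}{\gamma_{j+1}+\gamma_j^2}\in(0,1),\qquad c_j=\gamma_jb_j.$$
Substitution shows that $c_j(1+c_j)=\gamma_{j+1}b_j(1-b_j)$. Let $c^+$ denote the number $c_1$ of the next block. Define $G_j(z)=\mu_jz(1-z)$, where
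$$\mu_j=\frac{b_{j+1}}{b_j(1-b_j)}\quad(j<N),\qquad \mu_N=-\frac{c^+}{b_N(1-b_N)}.$$
For $j<N$ we then have $G_j(b_j)=b_{j+1}$ and $G_j(-c_j)=-c_{j+1}$. Furthermore, $G_N(b_N)=-c^+$ and $G_N(-c_N)=\gamma_{N+1}c^+$. As $n\to\infty$, $c^+\sim\frac{20}{9}\phi^2$ and $\gamma_{N+1}=\cot^2\phi\sim\phi^{-2}$. Thus $G_N(-c_N)\geq1+c^+$ for large $n$.

In each block, consider three chains of intervals:
\begin{align*}
\mathsf A&:\ [0,b_1],\ [0,b_2],\ \dots,\ [0,b_N],\\
\mathsf B&:\ [-c_1,0],\ [-c_2,0],\ \dots,\ [-c_N,0],\\
\mathsf C&:\ [1,1+c_1],\ [-c_2,0],\ \dots,\ [-c_N,0].
\end{align*}
Within a chain, the image of the $j$th interval under $G_j$ covers the next interval. The image of the last interval of $\mathsf A$ covers the first interval of $\mathsf B$ in the next block. The image of the last interval of $\mathsf B$ or $\mathsf C$ covers the first intervals of both $\mathsf A$ and $\mathsf C$ in the next block. Every closed loop of coverings of compact intervals is followed by a periodic orbit, as in \cite{LY}. Hence each of the words $\mathsf{ABC}$, $\mathsf{BCA}$, $\mathsf{CAB}$, $\mathsf{CCC}$ is realized by an $n$-periodic orbit. These orbits never vanish, since $0$ is fixed and each word contains $\mathsf C$. Consequently, at every position of the ring, one of the first three orbits lies in $(0,1)$.

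Now number all the maps consecutively, as $z_{k+1}=\mu_kz_k(1-z_k)$, and let $(\beta_k)$ realize $\mathsf{CCC}$. Then $\beta_k>1$ at the first position of each block and $\beta_k<0$ elsewhere. So $\mu_k$ and $1-2\beta_{k+1}$ have the same sign. The substitution $x_k=(z_k-\beta_k)/(1-2\beta_k)$ gives $x_{k+1}=u_{k+1}x_k(1-x_k)$ with
$$u_{k+1}=\frac{\mu_k(1-2\beta_k)^2}{1-2\beta_{k+1}}>0.$$
The orbit $z\equiv0$ becomes an equilibrium $p$ of map \eqref{eq:ring}, and the point $z_k=1$ becomes $1-p_k$. By \eqref{eq:between}, $p$ is non-preferred. Its multiplier $\prod_k\mu_k$ is negative, because exactly three factors are negative.

It remains to estimate this multiplier. Within a block, put $\eta_j=\gamma_j/(1+\gamma_j)=\sin^2((j+1)\phi)$. The definition of $b_j$ gives
$$\frac1{1-b_j}=\frac{\eta_{j+1}}{\eta_j}\left(1+\frac{(\eta_{j+1}-\eta_j)^2}{\eta_{j+1}(1-\eta_{j+1})}\right).$$
The product of $c^+/b_1$ over the three blocks equals that of $\gamma_1$. Therefore
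$$|m(p)|=\prod_{\rm blocks}\gamma_1\prod_{j=1}^N\frac1{1-b_j}
=\prod_{\rm blocks}\frac{\cos^2\phi}{\cos^2 2\phi}\prod_{j=1}^N\left(1+4\sin^2\phi\,\frac{\sin^2((2j+3)\phi)}{\sin^2((2j+4)\phi)}\right).$$
Here
$$\frac{\sin((2j+3)\phi)}{\sin((2j+4)\phi)}=\cos\phi-\sin\phi\cot((2j+4)\phi)=1+O\left(\frac1j+\frac1{N+1-j}\right).$$
So each block contributes at most $4\phi^2(N+O(\log N))=(\pi^2+o(1))/N$ to $\log|m(p)|$. Since $N\sim n/3$, we obtain $\limsup n\log\kappa_n\leq9\pi^2$.
\end{proof}

\section{Local Stability}

As in \cite{LC}, we call an equilibrium \emph{stable} if all eigenvalues of its Jacobian matrix lie in the open unit disk. The Jacobian of map \eqref{eq:ring} at $p$ has diagonal entries $1-a_k$ and entries $a_ku_k(1-2p_{k-1})$ in the positions $(k,k-1)$. Its characteristic polynomial is
\begin{equation}\label{eq:cp}
CP(\lambda)=\prod_{k=1}^n(\lambda-1+a_k)-m(p)\prod_{k=1}^na_k.
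\end{equation}
If $m(p)\geq1$, then $CP(1)\leq0$, so there is a real eigenvalue $\lambda\geq1$. Hence every stable equilibrium has $m(p)<1$, and at most $2^{n-1}$ equilibria are stable.

We begin with best responses. The following statement is essentially known \cite{AA}, but we need its example later.

\begin{proposition}\label{prop:n}
For each $n\geq2$ there is $U_n\in(2,4)$ such that, if all $u_k=U_n$, then at least $n$ positive equilibria are stable for every choice of the $a_k$. If all $a_k=1$, the maximum number of stable equilibria is $n$.
\end{proposition}

\begin{proof}
Let $Q_j(u)$ be the $j$th iterate of $1/2$ under $ux(1-x)$, and let $U_j$ be the largest root of $Q_j(u)=1/2$ in $[2,4]$. We have $U_1=2$ and $U_2=1+\sqrt5$. For $j\geq2$, $Q_{j+1}(U_j)=U_j/4>1/2$ and $Q_{j+1}(4)=0$. By induction, $U_{j+1}$ exists and $U_j<U_{j+1}<4$. Thus $1/2$ has minimal period $n$ when $u=U_n$. The $n$ cyclic shifts of its orbit are distinct equilibria with multiplier $0$. Their eigenvalues are the numbers $1-a_k$, so they are stable.

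If all $a_k=1$, stability means $|m(p)|<1$. By Proposition \ref{prop:singer}, every stable equilibrium is then preferred, so there are at most $n$.
\end{proof}

We turn to homogeneous adaptive expectations.

\begin{theorem}\label{thm:main}
Let $a_1=\dots=a_n=a\in(0,1]$.
\begin{enumerate}
\item If $n\neq3$, then for all $u_1,\dots,u_n>0$, every stable equilibrium is preferred. Hence at most $n$ equilibria are stable. For every $a$, this bound is attained by positive equilibria.
\item If $n=3$, at most four equilibria are stable. If all $u_k=U_3$ and $a$ is sufficiently small, four positive equilibria are stable, so at least one of them is non-preferred.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq:cp}, the eigenvalues are $1+a(\nu-1)$, where $\nu^n=m(p)$. Let $p$ be non-preferred. By Proposition \ref{prop:singer}, either $m(p)>1$, in which case $p$ is unstable, or $m(p)\leq-\kappa_n$. The second case does not occur for $n=2$. For $n\geq4$, Theorem \ref{thm:gap} shows that the root $\nu=|m(p)|^{1/n}e^{\ii\pi/n}$ has real part greater than $1$. The corresponding eigenvalue has real part greater than $1$, so $p$ is again unstable. Together with Proposition \ref{prop:n}, this proves part 1.

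For $n=3$, the general bound $2^{n-1}$ equals four. If all $u_k=U_3$, there are three stable equilibria with multiplier $0$. In addition, the equilibrium with all $p_k=1-1/U_3$ has multiplier $-(U_3-2)^3\in(-8,0)$. Every cube root $\nu$ of this number has real part less than $1$. Hence $|1+a(\nu-1)|<1$ for small $a$.
\end{proof}

\begin{remark}
Numerically, $U_3\approx3.832$, and $a=1/20$ is small enough in part 2. In part 1, each non-preferred equilibrium has an eigenvalue strictly outside the unit circle, so the bound also holds for Lyapunov stability. For $n=2$, every non-preferred equilibrium has $m(p)>1$. Thus, in Kopel's duopoly, every stable equilibrium is preferred even if $a_1\neq a_2$.
\end{remark}

If the coefficients are unrestricted, one slow firm is enough to attain the algebraic bound.

\begin{proposition}\label{prop:exp}
Let all $u_k=4$ and $a_2=\dots=a_n=1$. If $a_1$ is sufficiently small, then $2^{n-1}$ positive equilibria are stable.
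\end{proposition}

\begin{proof}
We have $h(\sin^2\psi)=\sin^2(2^n\psi)$. The values $\psi=j\pi/(2^n+1)$, $1\leq j\leq2^{n-1}$, give distinct fixed points with multiplier $-2^n$. For these, $CP(\lambda)=\lambda^{n-1}(\lambda-1+a_1)+2^na_1$. As $a_1\to0$, one root is $1-(2^n+1)a_1+O(a_1^2)$ and the others tend to $0$.
\end{proof}

It is then natural to ask how different the coefficients must be before a non-preferred equilibrium can be stable. We first compute the range of stable multipliers by the usual Nyquist argument.

\begin{lemma}\label{lem:K}
There is a number $K\geq1$, depending only on $a_1,\dots,a_n$, such that $p$ is stable if and only if $-K<m(p)<1$. Denote $\tau_k=1/a_k$. If $\max a_k/\min a_k\leq\rho$, then, as $n\to\infty$,
\begin{equation}\label{eq:K}
\log K=\left(1+O\left(\frac1n\right)\right)\frac{\pi^2}{2}\cdot\frac{\sum_k\tau_k(\tau_k-1)}{\left(\sum_k\tau_k\right)^2},
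\end{equation}
where the implied constant depends only on $\rho$.
\end{lemma}

\begin{proof}
The eigenvalues solve $B(\lambda)=m$, where $m=m(p)$ and $B(\lambda)=\prod_k(1+\tau_k(\lambda-1))$. All $n$ zeros of $B$ lie in the open unit disk. For $\lambda=e^{\ii\omega}$ with $-\pi<\omega\leq\pi$, the $k$th factor $w_k$ runs once around a circle enclosing $0$, with strictly increasing argument. Moreover,
\begin{equation}\label{eq:mod}
|w_k|^2=1+4\tau_k(\tau_k-1)\sin^2(\omega/2).
\end{equation}
So $|B(e^{\ii\omega})|$ is at least $1$ and is nondecreasing in $|\omega|$. By Rouch\'e's theorem, $p$ is stable if $0\leq m<1$.

Let $\omega_0>0$ be the point where the continuous argument of $B(e^{\ii\omega})$, started from $0$ at $\omega=0$, equals $\pi$. Put $K=|B(e^{\ii\omega_0})|$. The curve $B(e^{\ii\omega})$ crosses the negative axis $n$ times, always counterclockwise. All crossings lie in $(-\infty,-K]$, and one is at $-K$. If $m<0$ lies on the curve, then $m\leq-K$ and $p$ is not stable. For any other $m<0$, the argument principle shows that the number of eigenvalues in the disk is the number of crossings to the left of $m$. This equals $n$ exactly when $m>-K$.

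At $\omega=\omega_0$, we have $w_k=1+\ii\epsilon_ke^{\ii\omega_0/2}$ with $\epsilon_k=2\tau_k\sin(\omega_0/2)$. The arguments $\alpha_k$ of these factors add up to $\pi$, and $\alpha_k\geq\omega_0$ because $\tau_k\geq1$. Hence $\omega_0\leq\min_k\alpha_k\leq\pi/n$. The law of sines in the triangle with vertices $0,1,w_k$ gives $\epsilon_k=\sin\alpha_k/\cos(\alpha_k-\omega_0/2)$. So one $\epsilon_k$ is $O(1/n)$, and by the bound on the ratios, all are. It follows that
$$\alpha_k=\operatorname{Im}\log w_k=(1+O(1/n))\epsilon_k.$$
Summing over $k$ gives $2\sin(\omega_0/2)=(1+O(1/n))\pi/\sum_k\tau_k$. Substitution into \eqref{eq:mod} yields \eqref{eq:K}.
\end{proof}

\begin{theorem}\label{thm:rho}
Denote $\rho^*=35+6\sqrt{34}$.
\begin{enumerate}
\item Let $1\leq\rho<\rho^*$. There is $n_0(\rho)$ such that, whenever $n\geq n_0(\rho)$ and $\max a_k/\min a_k\leq\rho$, every stable equilibrium is preferred, for all $u_1,\dots,u_n>0$. The maximum number of stable equilibria is then $n$.
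\item Let $\rho>\rho^*$. For every sufficiently large $n$, there are $u_1,\dots,u_n>0$ and coefficients with $\max a_k/\min a_k=\rho$ for which some stable positive equilibrium is non-preferred.
\end{enumerate}
\end{theorem}

\begin{proof}
The function $M(\rho)=\pi^2(1+\rho)^2/(8\rho)$ increases on $[1,\infty)$. The equation $M(\rho)=9\pi^2$ reads $\rho^2-70\rho+1=0$, and its root in this interval is $\rho^*$.

For part 1, let $c=\min_k\tau_k$, and let $\bar\tau$ be the mean of the $\tau_k$. Averaging $(\tau_k-c)(\tau_k-\rho c)\leq0$ gives the Kantorovich inequality
$$\frac1n\sum_k\tau_k^2\leq(1+\rho)c\bar\tau-\rho c^2\leq\frac{(1+\rho)^2}{4\rho}\,\bar\tau^2.$$
By \eqref{eq:K}, $n\log K\leq M(\rho)+o(1)$, uniformly in the coefficients. Since $M(\rho)<9\pi^2$, Theorem \ref{thm:asym} gives $K<\kappa_n$ for large $n$. By Proposition \ref{prop:singer} and Lemma \ref{lem:K}, no non-preferred equilibrium is then stable. The bound $n$ is attained by Proposition \ref{prop:n}.

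For part 2, take $\tau_k=\rho n$ for $\lfloor n/(1+\rho)\rfloor$ of the firms, and $\tau_k=n$ for the others. Then $\bar\tau\sim2\rho n/(1+\rho)$ and $\frac1n\sum_k\tau_k(\tau_k-1)\sim\rho n^2$. By \eqref{eq:K}, $n\log K\to M(\rho)>9\pi^2$. Hence $K>\kappa_n$ for large $n$. By the definition of $\kappa_n$, some choice of the $u_k$ has a non-preferred equilibrium with $-K<m(p)<0$. This equilibrium is positive and stable.
\end{proof}

\section{Concluding Remarks}

This study separated two explanations for the bound of two stable equilibria in Kopel's duopoly. On a ring with homogeneous expectations, the number of firms is the correct bound for every $n\neq3$, because each stable equilibrium is the best one for some firm (see Theorem \ref{thm:main}). With unrestricted coefficients, the algebraic bound $2^{n-1}$ is the correct one (see Proposition \ref{prop:exp}). For large rings, the selection principle is decided by two quantities of the same order. A negative multiplier of a non-preferred equilibrium has modulus at least $1+(9\pi^2+o(1))/n$, and this is sharp (see Theorem \ref{thm:asym}). Coefficients with ratio at most $\rho$ can stabilize moduli up to $1+(M(\rho)+o(1))/n$. The two agree at $\rho=35+6\sqrt{34}$ (see Theorem \ref{thm:rho}).

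This threshold is sharp for the selection principle, with no upper bound imposed on the $u_k$. We have not shown that it is also the threshold for the count. In particular, we do not know whether a fixed ratio $\rho\geq\rho^*$ allows more than $n$ stable equilibria for arbitrarily large $n$. The exact value of $\kappa_n$ for a given $n\geq3$ also remains to be determined.

\end{document}
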